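\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Computational Limits of Informationally Robust\\ Identification in Dynamic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hara, Ito, and Koh characterize the parameters of a dynamic game that fit the data when players may know more than a baseline chosen by the analyst. Testing a parameter is a linear program if the baseline contains no information. We show that, for two players with finite, nondegenerate shocks, every informative state-independent baseline makes the test complete for the existential theory of the reals. We also prove hardness in an entry game with privately observed logistic shocks, a small sunk cost, and a competitive effect that varies with a Markov market state. Even when the data come from a standard Markov perfect equilibrium, it is NP-hard to distinguish the identified set $\{0\}$ from one that contains $-1$ and $1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time confidence interval is both valid and informative on these games.
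\end{abstract}

\section{Introduction}

This paper determines when the informationally robust identified set of a dynamic game can be computed. Let $\phi$ be the observed conditional choice probabilities (CCPs), and let $S$ be the information that players are assumed to have at a minimum. \citet*{HIK}, henceforth HIK, show that
\begin{equation}\label{eq:set}
\Theta_I(S,\phi)=\{\theta:\ \text{a Markov correlated equilibrium at $\theta$ under $S$ induces }\phi\}
\end{equation}
collects the parameters that fit the data in a Markov perfect equilibrium under some expansion of $S$. Their Theorem 6 shows that membership in \eqref{eq:set} is a linear program under the null baseline, which gives players no signals. The resulting set can be very wide. For other baselines, including the usual one in which each firm sees its own shock, they solve a non-convex program, and they name tractable estimation and inference as a direction for further work.

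There is reason to hope for a better formulation. The analyst already observes the distribution of play and has only to rationalize it. In static games this is a linear program under every baseline. In dynamic logit games with purely private information it is done by inverting the CCPs \citep{HM,AM}. We show that no polynomial-time formulation exists unless $\mathrm{P}=\mathrm{NP}$.

Our first result classifies the baselines. Fix two players, a discount factor, a finite shock distribution with nondegenerate marginals, and a finite baseline, with the last two independent of the state. If each player's signal is independent of the shocks, the identified set is that of the null baseline. In every other case, membership is complete for the existential theory of the reals, and the identified set can be any compact semialgebraic set (Theorem \ref{thm:dichotomy}). Thus every baseline that can tighten HIK's linear program destroys its tractability.

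Our second result concerns the kind of game used in applications. It has two symmetric firms, binary actions, and additive independent shocks, which may be logistic, normal, or a discretization of either with at least three points. The discount factor is any number in $(0,1)$. A scalar $\theta$ multiplies a profit shifter and a competitive effect, both of which vary with an exogenous Markov state. The sunk cost is small, and zero if the shock distribution has atoms. The data come from the standard private-information equilibrium at $\theta=0$. We prove that it is NP-hard to distinguish
\[
\Theta_I=\{0\}\qquad\text{from}\qquad\Theta_I\supseteq\{-1,0,1\}
\]
(Theorem \ref{thm:entry}). In one case informational robustness costs nothing. In the other, even the sign of $\theta$ is lost.

The gap survives errors of constant size in the CCPs and in the obedience constraints, and this has two consequences. With discretized shocks, evaluating the estimation criterion to a small fixed accuracy takes time $2^{\Theta(|\X|)}$ in the number of states $|\X|$, under the exponential time hypothesis (Theorem \ref{thm:time}). With logistic shocks, HIK's confidence set is valid and informative on our games with $O(\log|\X|)$ observations per state. No polynomial-time procedure is both, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem \ref{thm:inference}).

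These are worst-case results, and they do not call HIK's estimates into question. Market characteristics are time-invariant in their application, so the problem splits into blocks of four states.

\subsubsection*{Related Literature}

Bayes correlated equilibrium \citep{BM} is useful in econometrics because its constraints are linear \citep{STZ,MR}. HIK observe that the dynamic constraints are non-convex. We know of no earlier complexity lower bound for their problem.

Known lower bounds for stochastic games concern the search for equilibrium play. Stationary Markov coarse correlated equilibria are PPAD-hard to compute \citep{DGZ}; see \citet{FKPP} for games with a single controller. Deciding whether a stationary Nash equilibrium meets payoff demands is NP-hard \citep{UW}, and with seven players it is complete for the existential theory of the reals \citep{HS}. Those games have no latent shocks, so it is easy to verify equilibrium once the distribution of play is given. That distribution is part of our input. From the last two papers we borrow the device of enforcing equations through deviations that are never played. \citet{Datta} proves a universality theorem for sets of Nash equilibria.

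On inverse problems, \citet{KS} show that utilities rationalizing an observed correlated equilibrium can be found efficiently in several classes of succinct games, and that the problem becomes NP-hard when the structure of the game is unknown. \citet{KU} prove that inferring valuations from stable networks is NP-hard. In our membership problem the game, the payoffs, and the distribution of play are all known. Only the players' additional information is not.

The idea of turning a gap in a feasible set into a Boolean variable is due, in general form, to \citet{BJO}. Their theorem needs arbitrary linear constraints to be available, and the entry game does not supply them directly. Our work lies in finding such a gap at standard equilibrium data and exploiting it through exogenous market transitions alone.

Section \ref{sec:model} sets out the model. Section \ref{sec:id} gives the two main theorems. Sections \ref{sec:est} and \ref{sec:inf} treat estimation and inference, and Section \ref{sec:end} concludes. The proofs are collected in Appendix \ref{sec:proofs}.

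\section{Model}\label{sec:model}

\subsection{Setup}

There are two players, and $j$ denotes the rival of $i$. The action sets $\mathcal A_i$ and the set $\X$ of public states are finite. Each period a shock $\ep=(\ep_1,\ep_2)$ is drawn from $\psi$, independently of the state and of the past. A \emph{baseline} $S$ draws private signals $\tau=(\tau_1,\tau_2)\in\T_1\times\T_2$ from $\pi(\cdot\mid\ep)$. Flow payoffs are $u_i^\theta(a,x,\ep_i)$, the state moves according to $f(x'\mid a,x)$, and the discount factor is $\delta\in(0,1)$. Signals are constant under $S^{null}$, and $\tau_i=\ep_i$ under $S^{priv}$.

A \emph{decision rule} $\sigma(a\mid x,\ep,\tau)$ privately recommends an action to each player. It \emph{induces} $\phi$ if the law of $a$ at each state $x$ is $\phi(\cdot\mid x)$. Its values solve
\[
V_i(x)=\E^\sigma[v_i(a,x,\ep_i)\mid x],\qquad
v_i(a,x,\ep_i)=u_i^\theta(a,x,\ep_i)+\delta\sum_{x'}f(x'\mid a,x)V_i(x').
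\]
The \emph{regret} of player $i$ at $x$ is
\[
\sup_{d:\,\T_i\times\mathcal A_i\to\mathcal A_i}
\E^\sigma\big[v_i(d(\tau_i,a_i),a_j,x,\ep_i)-v_i(a_i,a_j,x,\ep_i)\mid x\big].
\]
A rule is \emph{obedient} where regret is zero. It is a \emph{Markov correlated equilibrium} if it is obedient for both players at every state. With continuous shocks, rules and deviations are required to be measurable.

\begin{definition}[Identified set and criterion]
The identified set is \eqref{eq:set}. The criterion $Q(\theta,\phi)$ is the infimum, over rules that induce $\phi$, of the largest regret across players and states.
\end{definition}

HIK's criterion uses the largest violation of a single obedience constraint. In a finite model with $\phi$ held fixed, the two criteria differ by a factor of at most $\max_i|\T_i||\mathcal A_i|$.

\begin{example}[Entry game with a Markov market state]\label{ex:entry}
Firm $i$ is active ($a_i=1$) or inactive ($a_i=0$). The state is $x=(w,z)$, where $z\in\{0,1\}^2$ is last period's action profile. The market state $w\in W$ follows an exogenous Markov chain $P$. Payoffs are
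\begin{equation}\label{eq:entry}
u_i^\theta=a_i\Big\{\alpha-\kappa(1-z_i)+\theta\big[b(w)+g(w)(a_j-p)\big]+\ep_i\Big\},\qquad\theta\in\R.
\end{equation}
Here $\kappa$ is the sunk cost of entry, $b$ and $g$ are observed covariates, and $\theta g(w)$ is the competitive effect. The constant $p$ only centers the regressor. The shocks are independent with common distribution $F$, and the baseline is $S^{priv}$.
\end{example}

\subsection{The Membership Problem}

Fix $(\psi,S,\delta)$. The \emph{membership problem} takes as input finite sets $\mathcal A_1,\mathcal A_2,\X$ and rational tables $u^\theta,f,\phi$. It asks whether $\theta\in\Theta_I(S,\phi)$.

The class $\exists\R$ consists of the problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients. It contains NP. The class BPP consists of the problems solvable in randomized polynomial time with bounded error. The exponential time hypothesis implies that satisfiability of 3-CNF formulas with $n$ clauses cannot be decided in time $2^{o(n)}$ \citep{IPZ}.

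\section{Complexity of the Identified Set}\label{sec:id}

\subsection{Which Baselines Are Tractable}

\begin{assumption}[Finite environment]\label{as:finite}
Shocks and signals take finitely many values, $\psi$, $\pi$, and $\delta$ are rational, and neither $\ep_1$ nor $\ep_2$ is almost surely constant.
\end{assumption}

Call $S$ \emph{uninformative} if $\tau_i$ is independent of $\ep$ for each $i$, and \emph{informative} otherwise. Call a model \emph{linear} if $u_i^\theta=u_i^0(a,x,\ep_i)+\theta^\top u_i^1(a,x)$ with $\theta\in\R^d$.

\begin{theorem}[Only uninformative baselines are tractable]\label{thm:dichotomy}
Fix $(\psi,S,\delta)$ satisfying Assumption \ref{as:finite}.
\begin{enumerate}
\item[(i)] If $S$ is uninformative, then $\Theta_I(S,\phi)=\Theta_I(S^{null},\phi)$. Membership is decidable in polynomial time, and the identified set of a linear model is a convex polyhedron.
\item[(ii)] If $S$ is informative, membership is $\exists\R$-complete, even when the number of actions is bounded by a constant that depends only on $\psi$. Every compact semialgebraic subset of $\R^d$ equals $\Theta_I(S,\phi)$ for some linear model and some $\phi$.
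\end{enumerate}
\end{theorem}

Part (ii) covers private information, complete information, arbitrarily noisy signals, and signals that concern only the rival's shock. Under the null baseline, the obedience constraints multiply continuation values by observed probabilities. Under an informative baseline, they multiply them by probabilities conditional on a signal, which the data do not reveal. The proof turns these products into arbitrary quadratic equations. It uses unplayed actions and payoffs that are not additive in the shock. The next theorem needs neither.

\subsection{The Entry Game}

Let $F^{-1}$ denote the quantile function of $F$.

\begin{assumption}[Entry shocks]\label{as:F}
$F$ has a finite mean, $p\in(0,1)$, and $F^{-1}$ is continuous at $1-p$. The number $c=F^{-1}(1-p)$ satisfies $\Pr(\ep_i<c)>0$ and $\Pr(\ep_i>c)>0$.
\end{assumption}

For logistic or normal shocks, take $p=1/2$ and $c=0$. A suitable $p$ exists whenever the support contains three points $e_1<e_2<e_3$, because $F^{-1}$ lies in $(e_1,e_3)$ on a set of positive measure and has only countably many jumps. We set the intercept in \eqref{eq:entry} to
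\begin{equation}\label{eq:alpha}
\alpha=-c-\delta\,[G(c)-G(c+\kappa)],\qquad G(t)=\E\max\{\ep_i-t,0\}.
\end{equation}
At $\theta=0$ this makes $c$ the cutoff of an incumbent and $c+\kappa$ the cutoff of an entrant. Let $\phi^0$ be the CCPs under which the firms act independently, an incumbent is active with probability $p$, and an entrant is active with probability $p$ if $\kappa=0$ and $1-F(c+\kappa)$ if $\kappa>0$. We write $\Theta_I(\phi)$ for $\Theta_I(S^{priv},\phi)$ and $\|\cdot\|$ for the maximum norm.

\begin{theorem}[Point identification is hard to recognize]\label{thm:entry}
Fix $\delta\in(0,1)$ and $(F,p)$ satisfying Assumption \ref{as:F}. There are constants $\bar\kappa,\xi>0$ and $q_t>0$, $t>0$, with the following property. Let $\kappa=0$, or let $F$ be continuous and $\kappa\in[0,\bar\kappa]$. From a 3-CNF formula with $n$ clauses one can compute in polynomial time rational data $(W,P,b,g)$ for Example \ref{ex:entry}, with $|W|=O(n)$, $P$ irreducible, and $b,g$ bounded by a constant, such that:
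\begin{enumerate}
\item[(i)] $\phi^0$ has full support and is generated by a Markov perfect equilibrium under $S^{priv}$ at $\theta=0$.
\item[(ii)] If the formula is satisfiable, then $\{-1,1\}\subseteq\Theta_I(\phi)$ whenever $\|\phi-\phi^0\|\le\xi$.
\item[(iii)] If it is not, then $Q(\theta,\phi)\ge q_t$ whenever $|\theta|\ge t$ and $\|\phi-\phi^0\|\le q_t$. In particular, $\Theta_I(\phi^0)=\{0\}$.
\end{enumerate}
\end{theorem}

The constants do not depend on the formula. Unless $\mathrm{P}=\mathrm{NP}$, therefore, any polynomial-time method that always returns an interval containing the identified set must sometimes return all of $[-1,1]$ when the parameter is point identified.\footnote{If $\kappa=0$, incumbency does not enter payoffs. It remains a component of the public state on which rules may depend.}

\subsection{The Source of Hardness}

At each state the firms face a static game. For some coefficients $(\eta_i,\gamma_i)$, firm $i$'s gain from being active is
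\begin{equation}\label{eq:gain}
\ep_i-c+\eta_i+\gamma_i(a_j-p).
\end{equation}
Obedience depends only on this gain. The offset $\eta_i$ measures a departure from the cutoff that CCP inversion would deliver. The coefficient $\gamma_i$ is the competitive effect inclusive of continuation values.

\begin{lemma}[An offset requires interaction]\label{lem:no}
Under Assumption \ref{as:F}, for each $t>0$ there is $\omega(t)>0$ with the following property. If $|\eta_1|-|\gamma_1|\ge t$, then every rule with $|\Pr(a_1=1)-p|\le\omega(t)$ gives firm 1 regret at least $\omega(t)$.
\end{lemma}

For the converse, write $\ep_i=F^{-1}(U_i)$ with $U_1,U_2$ independent and uniform on $(0,1)$. Let $a_i^*=\one\{U_i>1-p\}$, and let $\phi^*$ be the law of $a^*$. Measure the distance from the cutoff by
\[
R_i=\frac{U_i-(1-p)}{p}\ \text{ if }a_i^*=1,\qquad
R_i=\frac{(1-p)-U_i}{1-p}\ \text{ if }a_i^*=0.
\]
Then $R_i$ is uniform and independent of $a_i^*$, and $(2a_i^*-1)(\ep_i-c)=|\ep_i-c|$. The quantity $|\ep_i-c|$ is bounded when $R_i$ stays away from one. By Assumption \ref{as:F} it tends to zero with $R_i$, and there are $r_0\in(0,1)$ and $\nu>0$ such that it is at least $\nu$ when $R_i\ge r_0$. Put $\lambda=\min\{p,1-p\}^2/2$.

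\begin{lemma}[Interaction of either sign supports an offset]\label{lem:yes}
Suppose Assumption \ref{as:F} holds and $0<\gamma_-\le\gamma_+$. Let $A\subset(0,1)$ and $B\subset[r_0,1)$ be disjoint closed intervals of length $h>0$, with $|\ep_i-c|\le\lambda\gamma_-/8$ whenever $R_i\in A$. Define
\[
\Lambda=2h\,\E\big[\one\{R_i\in A\}(a_i^*-p)(\ep_i-c)\big].
\]
For every sufficiently small $m_0>0$ there are a tolerance $\xi_0>0$ and Lipschitz functions $J_1,J_2$ with the following property. Suppose that $m\in[m_0,3m_0]$, $\|\eta\|\le\xi_0$, and $\|\phi-\phi^*\|\le\xi_0$, and that $\gamma_1,\gamma_2$ have the same sign and absolute values in $[\gamma_-,\gamma_+]$. Then the game \eqref{eq:gain} has an obedient rule that induces $\phi$ and satisfies
\[
\E[a_i\ep_i]=J_i(\eta,\gamma,\phi)-m\Lambda,\qquad i=1,2.
\]
\end{lemma}

The hypothesis on $A$ can be met for any $\gamma_-$ by placing $A$ near zero. Hence, given a small nonzero offset, the data $\phi^*$ are consistent with a common competitive effect of $1$ or $-1$, but not of $0$. This is the gap that we exploit.

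The free parameter $m$ supplies the Boolean variables. It changes a firm's expected shock payoff without changing the CCPs. If $m$ varies with incumbency tomorrow, it changes $\gamma_i$ today. The formula is encoded in the transition matrix, so that these changes can avoid all the gaps at once only if the formula is satisfiable.

\section{Estimation}\label{sec:est}

HIK estimate the identified set by collecting the parameters at which the criterion is below a small threshold. It therefore suffices in practice to approximate $Q$. A grid over value functions does this, and its exponent has the best possible order.

\begin{theorem}[Cost of evaluating the criterion]\label{thm:time}
\leavevmode
\begin{enumerate}
\item[(i)] In a finite model with $|u_i^\theta|\le1$, the criterion can be computed to within $e>0$ by solving $\lceil 4/(e(1-\delta)^2)\rceil^{2|\X|}$ linear programs of polynomial size.
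\item[(ii)] Fix a rational $\delta$ and a rational pair $(F,p)$ that satisfies Assumption \ref{as:F}, with $F$ finitely supported. Let $\kappa=0$. Under the exponential time hypothesis, there is $e>0$ such that no algorithm computes the criterion to within $e$ for Example \ref{ex:entry} in time $2^{o(|\X|)}$ times a polynomial in the input size.
\end{enumerate}
\end{theorem}

The hard games in (ii) have uniformly bounded payoffs, so (i) solves them in time $2^{O(|\X|)}$. If $\X$ is partitioned into blocks that no action profile can leave, (i) applies to each block separately. With time-invariant market characteristics, the cost is then polynomial in $|\X|$ and $1/e$.

\section{Inference}\label{sec:inf}

Consider the games of Theorem \ref{thm:entry} with standard logistic shocks, $p=1/2$, and a fixed $\kappa\in[0,\bar\kappa]$ for which $\exp(\kappa)$ is rational. The analyst knows $(W,P,b,g)$ and observes $N$ independent draws from $\phi^0$ at each state. Let $\hat\phi$ be the sample frequencies. HIK's confidence set, built on a box of radius $r$, is
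\[
\widehat\Theta(r)=\bigcup_{\|\phi-\hat\phi\|\le r}\Theta_I(\phi).
\]

\begin{theorem}[Inference is statistically easy and computationally hard]\label{thm:inference}
On this family of games:
\begin{enumerate}
\item[(i)] Let $t>0$, $\beta\in(0,1)$, and $N\ge2q_t^{-2}\log(8|\X|/\beta)$. With probability at least $1-\beta$, the set $\widehat\Theta(q_t/2)$ contains $\Theta_I(\phi^0)$ and, if $\Theta_I(\phi^0)=\{0\}$, lies in $[-t,t]$.
\item[(ii)] Suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$. No procedure whose sample size and running time are polynomial in $|\X|$ returns an interval that is both
\begin{itemize}
\item \emph{valid}: in every game, it contains $\Theta_I(\phi^0)$ with probability at least $2/3$; and
\item \emph{informative}: whenever $\Theta_I(\phi^0)=\{0\}$, its length is less than $2$ with probability at least $2/3$.
\end{itemize}
\end{enumerate}
\end{theorem}

\section{Conclusion}\label{sec:end}

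In finite two-player environments with nondegenerate shocks, HIK's linear program already covers every fixed, state-independent baseline for which membership is tractable, unless $\mathrm{P}=\exists\R$. Under the private-information baseline, the difficulty persists for approximate computation and for inference in a correctly specified entry game. General guarantees will have to rest on further structure, such as small closed blocks of states.

Two questions remain open. Our entry games have small sunk costs, whereas estimated sunk costs are often large. They also have a competitive effect whose size and sign vary with the market state. We do not know whether hardness persists with a large sunk cost, or with a constant competitive effect.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:dichotomy}}

\emph{Part (i).} Averaging an equilibrium under $S$ over $\tau$ given $\ep$ preserves the law of $(a,\ep)$ at each state. The result is an equilibrium under $S^{null}$, where fewer deviations are available. Conversely, use an equilibrium under $S^{null}$ as a rule under $S$. Each $\tau_i$ is then independent of $(a,\ep)$, so conditioning a deviation on it gains nothing.

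Under $S^{null}$, the obedience constraints and value equations multiply $V$ only by probabilities of action profiles, which equal $\phi$. They are therefore linear in $(\sigma,V)$, which is HIK's Theorem 6. In a linear model the same observation applies to $\theta$, so $\Theta_I$ is the projection of a polyhedron.

\medskip\noindent\emph{Part (ii).} The equilibrium conditions form a system of degree two in $(\sigma,V)$, so membership lies in $\exists\R$. For the rest, suppose without loss of generality that $\tau_1$ is not independent of $\ep$. Discard signals and shock values of probability zero.

The posterior laws of $\ep$ given $\tau_1$ are not all equal. Choose a vertex of their convex hull, and let $\T^*\subsetneq\T_1$ be the set of signals with that posterior. Separating the vertex from the other posteriors gives a rational function $h(\ep)$ with
\[
\E[h\mid\tau_1]=0\ \text{ on }\T^*,\qquad\E[h\mid\tau_1]\ge1\ \text{ off }\T^*.
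\]

\paragraph{Step 1: A static problem for player 2.}
We construct an action set $\mathcal A_2$, rational functions $u_2(a_2,\ep_2)$, $H(a_2,\ep_1)$, and $s(a_2)$, and a rational law $\phi_2$ on $\mathcal A_2$, such that:
\begin{enumerate}
\item[(a)] every rule for $a_2$ that is obedient for $u_2$ and has law $\phi_2$ satisfies $\E[H\mid\tau_1]=0$ on $\T^*$;
\item[(b)] for each $y\in[-1,1]$, some such rule has $\E[s\mid\tau_1]=y$ on $\T^*$ and $\E[H\mid\tau_1]\ge1$ off $\T^*$.
\end{enumerate}
Each action is \emph{permitted} at certain values of $\ep_2$. It pays $0$ at those values and $-1$ elsewhere. A safe action is always permitted, has $H=0$, and has probability zero under $\phi_2$. Thus a rule is obedient exactly when it almost surely recommends a permitted action. Two further actions, $+$ and $-$, have equal probability under $\phi_2$. We set $s(\pm)=\pm\bar s$ for a large integer $\bar s$, and $s=0$ on all other actions.

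\emph{Case 1.} Suppose that for some value $e$ of $\ep_2$, both
\[
\mu=\Pr(\ep_2=e,\ \tau_1\in\T^*)\qquad\text{and}\qquad\mu'=\Pr(\ep_2=e,\ \tau_1\notin\T^*)
\]
are positive. Permit $\pm$ only at $e$, and give each probability $\Pr(\ep_2=e)/2$. For each $e'\ne e$, add an action that is permitted only at $e'$ and has probability $\Pr(\ep_2=e')$. For all these actions, let $H(a_2,\ep_1)$ be $h$ evaluated at $\ep_1$ and the value of $\ep_2$ at which $a_2$ is permitted. Every obedient rule with law $\phi_2$ has $H=h$ almost surely. This gives (a) and the second part of (b).

On $\T^*$, the probability $\Pr(\ep_2=e\mid\tau_1)$ has a common value $\beta>0$. When $\ep_2=e$, randomize between $+$ and $-$ so that $s$ has mean $y/\beta$ if $\tau_1\in\T^*$ and mean $-y\mu/(\beta\mu')$ otherwise. This is possible for large $\bar s$. Then $\E s=0$, so the law of $a_2$ is $\phi_2$, and (b) holds.

\emph{Case 2.} Otherwise, the event $\{\tau_1\in\T^*\}$ coincides almost surely with $\{\ep_2\in\mathcal E^*\}$ for some set $\mathcal E^*$. Permit $\pm$ everywhere. Add a flag action that is permitted only outside $\mathcal E^*$ and has probability $\Pr(\tau_1\notin\T^*)/2$. Put $H=2$ on the flag and $H=0$ otherwise. Then (a) holds.

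For (b), recommend the flag with probability $1/2$ off $\T^*$, and recommend $+$ or $-$ in all other cases. Give $s$ mean $y$ on $\T^*$. On the unflagged event off $\T^*$, give it mean $-2y\Pr(\tau_1\in\T^*)/\Pr(\tau_1\notin\T^*)$. Again $\E s=0$.

\paragraph{Step 2: Encoding quadratic equations.}
Consider a system
\begin{equation}\label{eq:system}
y_{j(l)}\,y_{k(l)}=L_l(y,\theta),\qquad l=1,\dots,\bar l,
\end{equation}
in $y_1,\dots,y_n$, where each $L_l$ is affine. We allow the index $0$, with $y_0=0$, so that linear equations are included. Fix a bound $\bar\theta$. We build a linear model with two properties. If $\theta\in\Theta_I$, then \eqref{eq:system} has a real solution. If $\|\theta\|\le\bar\theta$ and \eqref{eq:system} has a solution in $[-1,1]^n$, then $\theta\in\Theta_I$.

There are storage states $0,\dots,n$ and one test state for each equation. Player 1 has five actions and always plays action $0$ under $\phi$. The next state is uniform on $\X$, except when player 1 takes another action at a test state.

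At storage states, $\phi$ gives $+$ and $-$ probability $1/2$ each, and player 2's payoff is zero. Player 1's payoff at state $0$ is zero. Choose a rational function $\chi(\ep_1)$ with $|\chi|\le1$, $\E\chi=0$, and $\E\chi^2>0$. At a storage state $k\ge1$, player 1 receives $\pm\chi(\ep_1)/\E\chi^2$ when $a_2=\pm$, and zero otherwise. No player's action affects her own payoff or the transition, so every rule is obedient at storage states. Define
\[
y_k=\E[u_1\mid k]=V_1(k)-V_1(0).
\]
Any value $y_k\in[-1,1]$ is attained, consistently with $\phi$, by recommending $+$ with probability $(1+y_k\chi(\ep_1))/2$.

At test state $l$, player 2 has payoff $u_2$ and law $\phi_2$ from Step 1. Since $a_1=0$, her action does not affect the transition, and her obedience condition is the static one. Action $0$ gives player 1 a flow payoff of zero. We arrange that her gains from the other four actions are
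\begin{equation}\label{eq:threats}
\zeta\big[\pm(s(a_2)-y_{j(l)})-MH(a_2,\ep_1)\big],\qquad
\zeta\big[\pm(s(a_2)y_{k(l)}-L_l(y,\theta))-MH(a_2,\ep_1)\big].
\end{equation}
Here $M$ bounds the absolute values of the two terms that follow $\pm$, over $\|y\|\le1$ and $\|\theta\|\le\bar\theta$. Each gain is a term free of $y$ plus a sum $\sum_{k\ge1}c_k(a_2)y_k$. We make the first term the flow payoff. We obtain the sum by moving transition probability $c_k(a_2)/\delta$ from state $0$ to state $k$, for each $k$. All probabilities remain positive for small $\zeta>0$. For rational systems the construction takes polynomial time.

Suppose an equilibrium induces $\phi$, and take $\tau_1\in\T^*$. By (a), obedience against \eqref{eq:threats} gives
\[
\E[s\mid\tau_1]=y_{j(l)},\qquad\E[s\mid\tau_1]\,y_{k(l)}=L_l(y,\theta).
\]
Hence $y$ solves \eqref{eq:system}. Conversely, let $\|\theta\|\le\bar\theta$ and let $y\in[-1,1]^n$ be a solution. Store $y$, and at test state $l$ use the rule in (b) for the value $y_{j(l)}$. All four expected gains are zero on $\T^*$. They are nonpositive off $\T^*$ by the choice of $M$.

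\paragraph{Step 3: Hardness and universality.}
\citet[Theorem 7]{AAM} prove that it is $\exists\R$-complete to decide whether a system of equations of the forms $x=1$, $x+x'=x''$, and $xx'=1$ has a solution with all variables in $[1/2,2]$. Impose each range by the equations $t^2=x-1/2$ and $t'^2=2-x$, with new variables $t,t'$. All real solutions then have coordinates in $[-2,2]$. Dividing the variables by two gives a system \eqref{eq:system}, free of $\theta$, all of whose solutions lie in $[-1,1]^n$. Step 2 now proves hardness.

Let $K$ be compact and semialgebraic. A closed semialgebraic set is a finite union of sets defined by finitely many weak polynomial inequalities \citep[Theorem 2.7.2]{BCR}. Write $K=\bigcup_r\bigcap_l\{P_{rl}\ge0\}$. Then $\theta\in K$ exactly when
\[
\prod_r\sum_l\big(P_{rl}(\theta)-t_{rl}^2\big)^2=0
\]
for some real numbers $t_{rl}$. Introduce a variable for each coordinate of $\theta$ and for each intermediate result in evaluating this expression. This gives a system \eqref{eq:system}. For $\theta\in K$ we may take $t_{rl}=|P_{rl}(\theta)|^{1/2}$, which bounds all variables uniformly. Rescale them into $[-1,1]$ and choose $\bar\theta$ to bound $K$. Step 2 gives $\Theta_I=K$. \qed

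\subsection{Proof of Lemma \ref{lem:no}}

Since $F^{-1}$ is continuous at $1-p$, the number
\[
\omega'=\tfrac12\min\big\{\Pr(\ep_1\ge c-t/2)-p,\ \Pr(\ep_1\le c+t/2)-(1-p)\big\}
\]
is positive. Put $\omega(t)=\omega'\min\{1,t/2\}$. If $\eta_1>0$, the gain \eqref{eq:gain} is at least $\ep_1-c+t$ for both values of $a_2$. The event $\{a_1=0,\ \ep_1\ge c-t/2\}$ has probability at least $\omega'$, and switching to $a_1=1$ on it gains at least $t/2$. If $\eta_1<0$, switch to $a_1=0$ on the event $\{a_1=1,\ \ep_1\le c+t/2\}$ instead. \qed

\subsection{Proof of Lemma \ref{lem:yes}}

We construct a rule that depends on $U=(U_1,U_2)$ and is obedient even if firm $i$ observes $U_i$. Averaging over $U$ given $\ep$ then gives the required rule. It suffices that
\[
Z_i(U_i,k)=\E\big[\one\{a_i=k\}(2k-1)\big(\ep_i-c+\eta_i+\gamma_i(a_j-p)\big)\mid U_i\big]
\]
be nonnegative for $k=0,1$. Let $s$ be the common sign of $\gamma_1$ and $\gamma_2$, and let $\chi(a)=(2a_1-1)(2a_2-1)$. Adding a multiple of $\chi$ to $\phi^*$ preserves both marginals, and $\phi^*(a)\ge2\lambda$ for every $a$. Take $m_0$ with $3m_0\le1$ and $3m_0\gamma_+\le\nu/2$.

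\paragraph{Step 1: Creating slack when $\eta=0$ and $\phi=\phi^*$.}
Start from $a=a^*$. With probability $m$, independently of $U$, proceed as follows.
\begin{itemize}
\item If $R_1,R_2\in A$, redraw $a$ from $\phi^*+s\lambda\chi$.
\item If $R_i\in A$ and $R_j\in B$, keep $a_j=a_j^*$ and redraw $a_i$ from its conditional law given $a_j$ under $\phi^*-s\lambda\chi/2$.
\end{itemize}
The three regions $A\times A$, $A\times B$, and $B\times A$ each have probability $h^2$, and $a^*$ is independent of $(R_1,R_2)$. The three changes in the law of $a$ therefore cancel, and it remains $\phi^*$.

Suppose $R_i\in A$. Conditional on $U_i$ and on no redraw, $a_i=a_i^*$ and $a_j$ has mean $p$. This event contributes a nonnegative amount to $Z_i(U_i,k)$. A redraw has probability $2mh$, and conditional on it and on $U_i$, the law of $a$ is $\phi^*+s\lambda\chi/4$. Under that law,
\[
\E\big[\one\{a_i=k\}(2k-1)(a_j-p)\big]=\frac{s\lambda}{4}\sum_{a_j}(2a_j-1)(a_j-p)=\frac{s\lambda}{4}.
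\]
Consequently, for both values of $k$,
\begin{equation}\label{eq:slack}
Z_i(U_i,k)\ge2mh\Big(\frac{\lambda\gamma_-}{4}-\frac{\lambda\gamma_-}{8}\Big)\ge\frac{m_0h\lambda\gamma_-}{4}.
\end{equation}
If $R_i\in B$, then $a_i=a_i^*$ and $|\E[a_j\mid U_i]-p|\le m$. Hence $Z_i(U_i,a_i^*)\ge\nu-m\gamma_+\ge\nu/2$.

\paragraph{Step 2: Cancelling the offset.}
Put $t_i=-\eta_i/\gamma_i$. For each $i$, modify the rule on the event $\{R_i\notin A\cup B,\ R_j\in A\}$, which Step 1 did not touch. If $t_i\ge0$, reset $a_j$ to $1$ with probability $t_i/(h(1-p))$. If $t_i<0$, reset it to $0$ with probability $|t_i|/(hp)$. These are probabilities when $\xi_0$ is small.

For $R_i\notin A\cup B$ we now have $a_i=a_i^*$ and $\E[a_j\mid U_i]=p+t_i$. Hence $Z_i(U_i,a_i^*)=|\ep_i-c|\ge0$.

\paragraph{Step 3: Matching $\phi$.}
Let $\tilde\phi$ be the law of $a$ after Step 2. It does not depend on $m$, and $\|\tilde\phi-\phi^*\|=O(\xi_0)$. Where $R_1,R_2\in A$, add $(\phi-\tilde\phi)/h^2$ to the conditional law of $a$ given $U$. Every profile had probability at least $m_0\lambda$ there, so the result is a distribution when $\xi_0$ is small. The rule now induces $\phi$.

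This step does not affect types with $R_i\notin A$. Types with $R_i\in B$ were not affected by Step 2 either, so their slack is at least $\nu/2-\xi_0$. For $R_i\in A$, the gains are bounded and the rule has changed by $O(\xi_0)$ uniformly, so the left side of \eqref{eq:slack} has changed by $O(\xi_0)$. The rule is therefore obedient when $\xi_0$ is small.

Finally, a redrawn $a_i$ has mean $p$ given $U_i$. Since $\E[\one\{R_i\in A\}(a_i^*-p)]=0$, Step 1 changes $\E[a_i\ep_i]$ by
\[
2mh\,\E\big[\one\{R_i\in A\}(p-a_i^*)\ep_i\big]=-m\Lambda.
\]
The changes in Steps 2 and 3 do not depend on $m$ and are Lipschitz in $(\eta,\gamma,\phi)$. Their sum with $\E[a_i^*\ep_i]$ defines $J_i$. \qed

\subsection{Proof of Theorem \ref{thm:entry}}

\paragraph{Set splitting.}
An instance of set splitting is a finite set of elements and a collection of triples, with repeated entries allowed. It asks for signs $s_k=\pm1$ such that every triple contains both signs.

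We use the standard reduction from satisfiability. Take an element for each literal and one further element $o$. For each variable $v$, include the triple $(v,v,\bar v)$. For each clause $l_1\vee l_2\vee l_3$, add new elements $u,\bar u$ and the triples $(u,u,\bar u)$, $(l_1,l_2,u)$, and $(\bar u,l_3,o)$. Call a literal false if it has the sign of $o$. The three triples of a clause can be split exactly when one of its literals is true. The instance has $O(n)$ elements and triples.

\paragraph{Constants.}
The following choices are made in order. None depends on the formula or on $\kappa$.
\begin{enumerate}
\item Choose disjoint closed intervals $A,B\subset[r_0,1)$ of equal positive length. Choose an integer $\Gamma\ge2$ so large that Lemma \ref{lem:yes} applies to them with $[\gamma_-,\gamma_+]=[\Gamma-1,\Gamma+1]$. The associated constant $\Lambda_{\rm var}$ is positive, because $A\subset[r_0,1)$. Choose $m_0=m_{\rm var}$ small and such that
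\[
Y=\delta\Lambda_{\rm var}m_{\rm var}
\]
is rational and at most $1/2$. Let $\xi_{\rm var}$ be the tolerance.
\item Choose an integer $C\ge4(\Gamma+2)/(1-\delta)$ and a rational $\rho$ with $0<\rho\le(1-\delta)/(C+2)$.
\item Apply Lemma \ref{lem:yes} a second time, with $[\gamma_-,\gamma_+]=[Y/6,C+1]$ and with $A$ near zero. Call the resulting constants $m_{\rm test}$ and $\xi_{\rm test}$. Choose a rational $\bar\eta$ with $0<\bar\eta\le\min\{1,\xi_{\rm test}/2\}$.
\item Let $I_1=\{r:|r|\le2Y/3\}$ and $I_3=\{r:2Y/3\le|r|\le C\}$. For $l=1,3$, choose a finite set of rationals $N_l\subset I_l$ such that every point of $I_l$ is within $\bar\eta/2$ of $N_l$.
\end{enumerate}

\paragraph{The game.}
A \emph{list} $T$ is either a single element or one of the triples, so its length $|T|$ is $1$ or $3$. A subscript $T$ denotes an average over the entries of $T$. There are two kinds of market state.
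\begin{itemize}
\item Each element $k$ gives a \emph{variable market}, with $b=0$ and $g=\Gamma$. The chain stays at $k$ with probability $1-\rho$ and otherwise moves to a uniformly chosen test market.
\item Each list $T$, point $r\in N_{|T|}$, and sign $e=\pm1$ give a \emph{test market} $(T,r,e)$, with $b=e\bar\eta$ and $g=-r$. The chain moves to a uniformly chosen entry of $T$.
\end{itemize}
The chain is irreducible, $|W|=O(n)$, and $|b|+|g|\le C+1$.

\paragraph{Part (i).}
At $\theta=0$, each firm solves a single-agent problem. Put $K=\delta G(c+\kappa)/(1-\delta)$ and $V^0(z_i)=K+G(c+\kappa(1-z_i))$. By \eqref{eq:alpha}, the value of action $a_i$ with continuation value $V^0$ is
\[
v^0(a_i,z_i,\ep_i)=K+a_i\big(\ep_i-c-\kappa(1-z_i)\big).
\]
Since $\E\max_{a_i}v^0=V^0(z_i)$, the function $V^0$ solves the Bellman equation. The cutoff strategies thus form a Markov perfect equilibrium. They induce $\phi^0$, with private randomization at $c$ if $F$ has an atom there. If $\kappa=0$, then $\phi^0=\phi^*$ at every state. If $F$ is continuous, then $\phi^0\to\phi^*$ as $\kappa\to0$. In either case $\phi^0$ has full support when $\bar\kappa$ is small.

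\paragraph{Part (ii).}
Let the signs $s_k$ split every triple, and let $\theta\in\{-1,1\}$. Consider arrays $d=(\eta_i(w),\gamma_i(w))_{i,w}$. Define a target array $d^*$, the same for both firms, by
\[
(\eta,\gamma)=
\begin{cases}
\big(0,\ \theta[\Gamma+(1-\rho)Ys_k]\big)&\text{at variable market }k,\\
\big(\theta e\bar\eta,\ \theta[Ys_T-r]\big)&\text{at test market }(T,r,e).
\end{cases}
\]
We have $|s_T|=1$ for a single element and $|s_T|=1/3$ for a triple. Hence $Y/3\le|Ys_T-r|\le C+1/2$ at every test market.

Let $\mathcal D$ be the closed box around $d^*$ of radius $\beta=\min\{Y/6,\ \xi_{\rm var}/2,\ \xi_{\rm test}/4\}$. Let $\xi'\in(0,\beta]$ be a constant to be chosen. Suppose that $\kappa\le\xi'$ and that $\phi$ is within $\xi'$ of $\phi^*$ at every state.

Given $d\in\mathcal D$, define a rule as follows. At state $(w,z)$, use Lemma \ref{lem:yes} with offsets $\eta_i(w)-\kappa(1-z_i)$, competitive effects $\gamma_i(w)$, law $\phi(\cdot\mid w,z)$, and
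\[
m=
\begin{cases}
m_{\rm var}\big[2-\theta s_k(z_1-p)(z_2-p)\big]&\text{at variable market }k,\\
m_{\rm test}&\text{at a test market}.
\end{cases}
\]
We use the first application of the lemma at variable markets and the second at test markets. Its hypotheses hold by the choice of $\beta$. The rule induces $\phi$.

Let $V$ be the value function of this rule. Define a new array $\Psi(d)=(\eta_i'(w),\gamma_i'(w))_{i,w}$ by requiring, for $a_j=0,1$, that
\begin{align}
\eta_i'(w)+\gamma_i'(w)(a_j-p)={}&\alpha+c+\theta\big[b(w)+g(w)(a_j-p)\big]\nonumber\\
&+\delta\sum_{w'}P(w'\mid w)\big[V_i(w',1,a_j)-V_i(w',0,a_j)\big],\label{eq:Psi}
\end{align}
where firm $i$'s own incumbency is listed first. Firm $i$'s actual gain from being active at $(w,z)$ is then \eqref{eq:gain}, with offset $\eta_i'(w)-\kappa(1-z_i)$ and competitive effect $\gamma_i'(w)$. At a fixed point of $\Psi$, the rule is therefore a Markov correlated equilibrium. The map $\Psi$ is continuous, because $V$ depends on $d$ only through the functions $J_i$.

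It remains to show that $\Psi$ maps $\mathcal D$ into itself. The constants implicit in $O(\cdot)$ below do not depend on $d$ or on the formula. The expected flow payoff of firm $i$ at $(w,z)$ is
\[
\sum_a\phi(a\mid w,z)\,a_i\Big\{\alpha-\kappa(1-z_i)+\theta\big[b(w)+g(w)(a_j-p)\big]\Big\}+J_i-m\Lambda.
\]
Replace $\phi$ by $\phi^*$ and $\kappa(1-z_i)$ by zero, both in the sum and in the arguments of $J_i$. This changes the expression by $O(\xi')$, and afterwards only $m$ depends on $z$. The values are bounded by a constant, so replacing $\phi$ by $\phi^*$ also changes the expected continuation value by $O(\xi')$. Afterwards the continuation value does not depend on $z$. Thus, for some numbers $K_i(w)$,
\[
V_i(w,z)=K_i(w)+O(\xi')+
\begin{cases}
\theta s_k(Y/\delta)(z_1-p)(z_2-p)&\text{at variable market }k,\\
0&\text{at a test market}.
\end{cases}
\]
By \eqref{eq:alpha}, $|\alpha+c|\le\kappa$. The right side of \eqref{eq:Psi} is therefore
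\[
\theta b(w)+\theta\Big[g(w)+Y\sum_kP(k\mid w)s_k\Big](a_j-p)+O(\xi').
\]
This says that $\|\Psi(d)-d^*\|=O(\xi')$. For a small constant $\xi'$ we obtain $\Psi(\mathcal D)\subseteq\mathcal D$, and Brouwer's theorem gives a fixed point. Hence $\theta\in\Theta_I(\phi)$.

Finally, put $\xi=\xi'/2$. Choose $\bar\kappa\le\xi'$ so small that $\phi^0$ has full support and is within $\xi'/2$ of $\phi^*$ for every admissible $\kappa$.

\paragraph{Part (iii).}
Put $q_t=\min\{t,\ \omega(t\bar\eta/2)/3\}$. Suppose that $|\theta|\ge t$, that $\|\phi-\phi^0\|\le q_t$, and that some rule induces $\phi$ with all regrets at most $q_t$. We show that the triples can be split.

Let $D(w,z)=V_1(w,z)-V^0(z_1)$ and $\bar D(w)=\max_z|D(w,z)|$. For every action profile and shock,
\[
|v_1-v^0|\le|\theta|\big(|b(w)|+|g(w)|\big)+\delta(P\bar D)(w).
\]
Under any rule, $\E v^0\le V^0(z_1)$. Firm 1 attains equality by deviating to its cutoff strategy for $\theta=0$, and this deviation raises $\E v_1$ by at most $q_t\le|\theta|$. These two facts bound $D$ from above and from below, respectively, and give
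\[
\bar D(w)\le|\theta|\big(1+|b(w)|+|g(w)|\big)+\delta(P\bar D)(w).
\]
Hence $\|\bar D\|\le|\theta|(C+2)/(1-\delta)$, so that $\rho\|\bar D\|\le|\theta|$. At a variable market $k$ it follows that $\bar D(k)\le|\theta|(\Gamma+2)+\delta\bar D(k)$. Therefore $\bar D(k)\le|\theta|C/4$.

Define numbers $\mu_k$ and $y_k$ by
\[
\delta\big[D(k,1,a_2)-D(k,0,a_2)\big]=\theta\big[\mu_k+y_k(a_2-p)\big],\qquad a_2=0,1.
\]
The bound on $\bar D(k)$ gives $|y_k|\le C$. At test market $(T,r,e)$ with $z=(1,1)$, firm 1's gain is \eqref{eq:gain} with
\[
\eta_1=\theta(e\bar\eta+\mu_T),\qquad\gamma_1=\theta(y_T-r).
\]
At that state, $|\Pr(a_1=1)-p|\le2q_t$.

Suppose that $y_T\in I_{|T|}$ for some list $T$. Choose $r\in N_{|T|}$ within $\bar\eta/2$ of $y_T$, and choose $e$ with $e\mu_T\ge0$. Then $|\eta_1|-|\gamma_1|\ge t\bar\eta/2$. By Lemma \ref{lem:no}, firm 1's regret exceeds $q_t$, which is a contradiction.

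Hence $|y_k|>2Y/3$ for every element. Since $|y_T|\le C$, we also have $|y_T|<2Y/3$ for every triple. The numbers $y_k$ in a triple thus cannot all have the same sign, and their signs split every triple.

For an unsatisfiable formula no such rule exists, so $Q(\theta,\phi)\ge q_t$. Since $t>0$ is arbitrary, part (i) gives $\Theta_I(\phi^0)=\{0\}$. \qed

\subsection{Proof of Theorem \ref{thm:time}}

For (i), put $\Delta=e(1-\delta)/4$. Values have absolute value at most $1/(1-\delta)$. A grid with $\lceil4/(e(1-\delta)^2)\rceil$ points per coordinate thus comes within $\Delta$ of every value function. For each grid point $\hat V\in\R^{2|\X|}$, minimize the largest regret, computed with $\hat V$ in place of $V$, over the rules that induce $\phi$ and satisfy
\[
\Big|\hat V_i(x)-\E^\sigma[u_i^\theta\mid x]-\delta\sum_{a,x'}\phi(a\mid x)f(x'\mid a,x)\hat V_i(x')\Big|\le2\Delta\qquad\text{for all }i,x.
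\]
Each regret is a sum over $(\tau_i,a_i)$ of maxima of $|\mathcal A_i|$ linear functions of $\sigma$, so this is a linear program. Let $\hat Q$ be the least optimal value over the grid.

Changing the values by at most $\Delta'$ changes each regret by at most $2\Delta'$. Every rule that induces $\phi$ is feasible at the grid point nearest to its value function, so $\hat Q\le Q+2\Delta$. By contraction, any feasible rule has $\|V-\hat V\|\le2\Delta/(1-\delta)$. Hence $Q\le\hat Q+4\Delta/(1-\delta)=\hat Q+e$.

For (ii), take $e=q_1/3$. By Theorem \ref{thm:entry}, $Q(1,\phi^0)$ is zero for a satisfiable formula and at least $q_1$ otherwise. Since $|\X|=O(n)$, such an algorithm would decide satisfiability in time $2^{o(n)}$. \qed

\subsection{Proof of Theorem \ref{thm:inference}}

In this family, $\Theta_I(\phi^0)=\{0\}$ exactly when the formula is unsatisfiable.

For (i), Hoeffding's inequality and a union bound give
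\[
\Pr\big(\|\hat\phi-\phi^0\|>q_t/2\big)\le8|\X|\exp(-Nq_t^2/2)\le\beta.
\]
Outside this event, the box contains $\phi^0$ and all its points are within $q_t$ of $\phi^0$. The first fact gives coverage. The second gives the inclusion in $[-t,t]$, by Theorem \ref{thm:entry}(iii).

For (ii), note that $\phi^0$ consists of four fixed rational distributions, one for each $z$. The sample can therefore be simulated in polynomial time, with arbitrarily small constant error in total variation. Given a formula, build the game, simulate the sample, and run the procedure. Accept if the interval has length at least $2$. By validity and Theorem \ref{thm:entry}(ii), a satisfiable formula is accepted with probability at least $2/3$, up to the simulation error. By informativeness, an unsatisfiable formula is accepted with probability at most $1/3$, up to the same error. Satisfiability would then lie in BPP. \qed

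\end{document}
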